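# A Two-Point Characterization of Norm-Based Generalization Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for linear predictors have been derived one loss function at a time, and the margin bound known to be tight uses a single statistic of the training margins. This paper characterizes the distribution-free bounds based on the Euclidean norm of the weight vector. For any training loss and any test loss, the smallest valid coefficient of $\|w\|^2/m$ is determined, up to an absolute constant, by an inequality about distributions with two atoms. Dually, we determine which pairs of training and test margin distributions can occur in McAllester's thermodynamic limit, up to a constant rescaling of the margins. One consequence is a necessary and sufficient condition for relative deviation bounds without logarithmic factors, which the logistic loss satisfies. The proof is a PAC-Bayesian argument in which the variance of the posterior is chosen separately for each example.

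## 1 Introduction

Bounds for support vector machines and other kernel methods are usually stated in terms of the norm of the weight vector. Many such bounds are known, each with its own loss function and its own proof. This paper gives one test that decides, up to an absolute constant factor in the norm, whether a proposed bound is true.

Let $D$ be a distribution on pairs $\langle x,y\rangle$ with $x\in R^d$ and $\|x\|\le1$, and let $S$ be an IID sample of size $m$. Consider first labels $y\in\{-1,1\}$ and unit vectors $w$. Write $\ell_\gamma(w,D)$ and $\ell_\gamma(w,S)$ for the true and empirical probabilities that $y(w\cdot x)\le\gamma$, and put $k=m\gamma^2$. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and $\epsilon_m$ denotes a term of order $\sqrt{(\ln m+\ln(1/\delta))/m}$. Building on Langford and Shawe-Taylor [14], McAllester [16] proved that the following holds with probability at least $1-\delta$ for all $w$ and $\gamma$.

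$$\ell_0(w,D)\le\ell_\gamma(w,S)+C\sqrt{\frac{\ell_\gamma(w,S)\ln(e+k)}{k}}+\frac{C\ln(e+k)}{k}+\epsilon_m \tag{1}$$

He proposed comparing bounds in the thermodynamic limit, where $k$ is fixed and $m\to\infty$. Larsen and Schalburg [15] replaced the first logarithm in (1) by $\ln(e/\ell_\gamma(w,S))$ and improved the confidence term. Their bound matches a lower bound of Grønlund, Kamma and Larsen [10].

This settles what the single number $\ell_\gamma(w,S)$ says about the error rate. It does not settle what the other training margins say, a question pursued in [18, 14]. Nor does it address other test losses, or regression. Lipschitz losses are covered by Rademacher complexity [3] and smooth losses by the optimistic rates of [19], but the former ignores where the loss is steep and the latter lose a factor of $\ln^3m$. Behind all of these is one question: how different can the distribution of the predictions be on the sample and on fresh data? Montanari and Zhou [17] study this for Gaussian data, and Boedihardjo [7] bounds the Wasserstein distance between the two distributions.

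We allow labels in an arbitrary measurable space $\mathcal Y$. A *loss function* is a measurable $f:R\times\mathcal Y\to R$ that is continuous in its first argument and bounded on $[-B,B]\times\mathcal Y$ for every $B$. Discontinuous losses are handled by ramps, as in Section 5. Let $L_f(w,D)$ and $L_f(w,S)$ be the true and empirical means of $f(w\cdot x,y)$. Given a training loss $f$ and a test loss $g$, we ask for the smallest $\kappa$ such that, for every $D$ and apart from a confidence term, all $w\in R^d$ satisfy the following.

$$L_g(w,D)\le L_f(w,S)+\kappa\,\frac{\|w\|^2}{m} \tag{2}$$

A bound with square roots, such as (1), is an envelope of bounds of this form.

A *two-point pair* is specified by real numbers $u,v,u',v'$ and probabilities $0<p\le1/2$ and $0\le q\le1$. Its test distribution $\mu$ has mass $p$ at $u$ and $1-p$ at $v$. Its training distribution $\hat\mu$ has mass $q$ at $u'$ and $1-q$ at $v'$. Its cost is defined as follows, where $KL(q\|p)$ is the divergence between Bernoulli variables.

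$$\mathrm{cost}=\frac{(u-v)^2}{\ln(1/p)}\,KL(q\|p)+q(u-u')^2+(1-q)(v-v')^2 \tag{3}$$

The factor $(u-v)^2/\ln(1/p)$ is, up to constants, the subgaussian variance of $\mu$ [13]. So the first term charges for reweighting the atoms, and the other two charge for moving them. Let $K(f,g)$ be the least $K\ge0$, or $\infty$ if there is none, such that the following holds for every label $y$ and every two-point pair.

$$\int g(\cdot,y)\,d\mu-\int f(\cdot,y)\,d\hat\mu\le K\cdot\mathrm{cost} \tag{4}$$

Our main result is that the best coefficient in (2) satisfies

$$c\,K(f,g)\le\kappa\le C\,K(f,g). \tag{5}$$

The upper bound holds at every sample size (Theorem 1), and the lower bound holds even as $m\to\infty$ (Theorem 2). No convexity, monotonicity or Lipschitz condition is assumed. By duality, (5) describes the pairs of training and test margin distributions that are possible in the thermodynamic limit (Theorem 3). This covers bounds of any functional form.

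Section 5 solves (4) in several cases. A positive loss $\varphi$ has relative deviation bounds with no logarithmic factor if and only if $(\varphi(u)-\varphi(v))(\ln\varphi(u)-\ln\varphi(v))/(u-v)^2$ is bounded. The logistic loss passes this test. For bounded smooth nonnegative losses, one logarithm suffices. For classification, the logarithms of [15] can be replaced by a constant when the empirical margin distribution grows polynomially.

We do not determine the best constants in (5), and we do not try to match the confidence term of [15].

## 2 Two Information Inequalities

The proof of (1) perturbs $w$ by Gaussian noise at a single scale. A general loss needs different scales for different examples. This section states the two tools that make this possible. Their proofs are in the appendix.

We write $I$ for mutual information and $\mathrm{Var}(w)$ for $\mathrm E\|w-\mathrm Ew\|^2$. A *description* of a random vector $w$ is a sequence $Q_1,\ldots,Q_J$ of finitely valued messages, generated from $w$ and fresh randomness, with $Q_J=w$. Put $Q^j=(Q_1,\ldots,Q_j)$. Let $\mathcal F_j$ be the $\sigma$-field generated by $Q^j$, with $\mathcal F_0$ trivial, and let $w_j=\mathrm E[w\mid\mathcal F_j]$.

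**Lemma 1.** *Every finitely valued random vector $w$ in $R^d$ has a description, and scales $t_j=t_04^{-j}$, such that the following hold for all $\|x\|\le1$ and $0\le j\le J$.*

$$\sum_{i=1}^Jt_i\,I(w;Q^i)\le C\,\mathrm{Var}(w) \tag{6}$$

$$\mathrm E\left[\,\sum_{i=j}^J\left(e^{((w-w_i)\cdot x)^2/t_i}-1\right)\;\middle|\;\mathcal F_j\right]\le1 \tag{7}$$

Thus $Q^j$ determines every prediction to within about $\sqrt{t_j}$. Chaining of divergences over scales goes back to [2, 1]. The feature needed here is that neither (6) nor (7) pays for the number of scales.

Now suppose that $w$ is a function of the sample. A *stopping rule* assigns to each example $z=\langle x,y\rangle$, measurably, a stopping time $T_z\in\{1,\ldots,J,\infty\}$ of the filtration $(\mathcal F_j)$. We set $t_\infty=0$ and $w_\infty=w$.

**Lemma 2.** *Let $w$ be a finitely valued function of $S$, described as in Lemma 1. Let $z'=\langle x',y'\rangle$ be a uniformly chosen element of $S$, and let $z$ be an independent draw from $D$. Every stopping rule satisfies the following.*

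$$\mathrm E\left[((w-w_{T_{z'}})\cdot x')^2\right]\le\frac{C\,\mathrm{Var}(w)}{m}+16\,\mathrm E\,t_{T_z} \tag{8}$$

The proof uses an isotropic Gaussian posterior whose variance at the example $z$ is $t_{T_z}$.

## 3 Bounds for Arbitrary Losses

This section proves the upper half of (5).

**Theorem 1.** *Let $f$ and $g$ be loss functions with $K(f,g)<\infty$. For all $d$, $m$ and $D$ we have the following.*

$$\mathrm E_S\,\sup_{w\in R^d}\left[L_g(w,D)-L_f(w,S)-C\,K(f,g)\frac{\|w\|^2}{m}\right]\le0 \tag{9}$$

*If $f$ takes values in an interval of length $b$, then with probability at least $1-\delta$ the supremum is at most $b\sqrt{\ln(1/\delta)/(2m)}$.*

Theorem 1 follows from Section 2 and two lemmas about a single example. In these lemmas the label is fixed and omitted, and we assume $K(f,g)\le1$. We use two elementary bounds, valid for $p\le1/2$ and $0\le R\le1/p$.

$$KL(Rp\|p)\le2p(R-1)^2,\qquad KL(Rp\|p)\le p\,(R\ln^+R+2) \tag{10}$$

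The first lemma places a regular function between $g$ and $f$. Define

$$\varphi(u)=\inf_{u'}\left[f(u')+2(u-u')^2\right],\qquad\Gamma(u)=\varphi(u)-g(u).$$

**Lemma 3.** *We have $\varphi\le f$ and $\Gamma\ge0$. For all $u,v$ with $r=|u-v|$, all $0<p\le1/2$ and all $0\le R\le1/p$ we have the following.*

$$(1-R)(\varphi(u)-\varphi(v))-\Gamma(u)\le\frac{\Gamma(v)}{p}+\frac{r^2\,KL(Rp\|p)}{p\ln(1/p)} \tag{11}$$

$$|\varphi(u)-\varphi(v)|\le4r\sqrt{\Gamma(v)}+14r^2 \tag{12}$$

$$|\varphi(u)-\varphi(v)|\le18r\sqrt{\Gamma(u)+2\Gamma(v)} \tag{13}$$

*Proof.* Taking $u=v$ and $u'=v'$ in (4) gives $g(u)\le f(u')+(u-u')^2$ for all $u,u'$. Hence the infimum defining $\varphi(u)$ is attained at some $u^*$, and $\alpha(u)=|u-u^*|$ satisfies $\alpha(u)^2\le\Gamma(u)$. For (11), apply (4) with $u'=u^*$, $v'=v^*$ and $q=Rp$, and divide by $p$.

Using $v^*$ as a candidate in the definition of $\varphi(u)$ gives

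$$\varphi(u)-\varphi(v)\le4r\alpha(v)+2r^2. \tag{14}$$

We also have $g(v)\le f(u^*)+(v-u^*)^2\le\varphi(u)-2\alpha(u)^2+(\alpha(u)+r)^2$. Together with (14) this yields

$$(\alpha(u)-r)^2\le\varphi(u)-g(v)+2r^2\le\left(\sqrt{\Gamma(v)}+2r\right)^2.$$

So $\alpha(u)\le\sqrt{\Gamma(v)}+3r$. Formula (12) now follows from (14) and from (14) with $u$ and $v$ exchanged.

Let $G^2=\Gamma(u)+2\Gamma(v)$. If $r\le G$ then (12) implies (13). Otherwise use (11) with $p=1/2$ and $R=1\pm s$, which gives $s|\varphi(u)-\varphi(v)|\le G^2+3s^2r^2$ for $0<s\le1$. Take $s=G/r$, or let $s\to0$ if $G=0$. □

For the second lemma let $P$ be a distribution on a finite set. Let $\mathcal F_0\subset\cdots\subset\mathcal F_J$ be a filtration running from the trivial $\sigma$-field to the full one, and let $t_j=t_04^{-j}$. Let $U$ be a real random variable, and put $U_j=\mathrm E[U\mid\mathcal F_j]$ and $\Xi_j=e^{(U-U_j)^2/t_j}-1$. As in (7), assume

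$$\mathrm E\Big[\sum_{i\ge j}\Xi_i\;\Big|\;\mathcal F_j\Big]\le1\qquad\text{for all }j. \tag{15}$$

Let $P'\ll P$ be a second distribution, with expectation $\mathrm E'$ and with density $R_j$ on $\mathcal F_j$. Put $h(R)=R\ln R-R+1$, so that $d_j=\mathrm E\,h(R_j)$ is the divergence of $P'$ from $P$ on $\mathcal F_j$. Set $\eta=1/40$. Let $T$ be the first $j$ with $|R_j-1|>\eta$, or $\infty$ if there is none. We put $R_\infty=R_J$ and $U_\infty=U$. The definition of $T$ gives the following.

$$(R_j-1)^2\le3h(R_j)\ \text{ if }j<T,\qquad1+R_j+R_j\ln^+R_j\le C\,h(R_j)\ \text{ if }j=T \tag{16}$$

**Lemma 4.** *Under these assumptions we have the following.*

$$\mathrm E\,g(U)-\mathrm E'f(U)\le C\sum_{j=1}^Jt_jd_j+2\,\mathrm E'(U-U_T)^2$$

*Proof.* We have $f(U)\ge\varphi(u)-2(U-u)^2$ for every $u$. On the event $T=j$, average this over $u$ drawn from the $P$-conditional law of $U$ given $\mathcal F_j$. That law has variance at most $t_j$ by (15). On the event $T=\infty$, use $f\ge\varphi$. We obtain

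$$\mathrm E'f(U)\ge\mathrm E[R_T\varphi(U)]-2\,\mathrm E'(U-U_T)^2-2\,\mathrm E[R_Tt_T].$$

By (16), $\mathrm E[R_Tt_T]\le C\sum_jt_jd_j$. So it suffices to prove the following.

$$\mathrm E\left[g(U)-R_T\varphi(U)\right]\le C\sum_jt_jd_j \tag{17}$$

We chain through typical values of $U$ at which $\Gamma$ is small. Let $a_j=\mathrm E[\Xi_j\mid\mathcal F_j]$. On each atom of $\mathcal F_j$, the event $\Xi_j\le2a_j$ has conditional probability at least $1/2$. Among the values that $U$ takes on this event, let $V_j$ be one that minimizes $\Gamma$. Then $V_j$ is $\mathcal F_j$-measurable, $V_J=U$, and

$$e^{(V_j-U_j)^2/t_j}-1\le2a_j,\qquad P\left(\Gamma(U)\ge\Gamma(V_j)\mid\mathcal F_j\right)\ge\tfrac12. \tag{18}$$

For $j\ge1$ define

$$\rho_j=\frac{(V_j-V_{j-1})^2}{36t_j},\qquad\rho_j'=\frac{(U-V_{j-1})^2}{36t_j},\qquad\theta_j=e^{\rho_j}+e^{\rho_j'}-2.$$

Write $V_j-V_{j-1}$ as $(V_j-U_j)+(U_j-U)+(U-U_{j-1})+(U_{j-1}-V_{j-1})$. Convexity of $s\mapsto e^{s^2}-1$ gives

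$$e^{\rho_j}-1\le\tfrac16(2a_j+\Xi_j)+\tfrac13(\Xi_{j-1}+2a_{j-1}).$$

In the same way, the last term alone bounds $e^{\rho'_j}-1$. By (15) we get $\mathrm E[\sum_{j>i}\theta_j\mid\mathcal F_i]\le3$.

Let $M_j=\max\{\Gamma(V_i):i\le j,\ i<T\}$, with $M_{-1}=0$ and $M=M_J$. We claim the following.

$$\mathrm E\sum_{j\ge1}\theta_jM_{j-1}\le3\,\mathrm EM,\qquad\mathrm E[R_TM]\le2\,\mathrm EM,\qquad\mathrm EM\le2\,\mathrm E\min(M,\Gamma(U)) \tag{19}$$

For the first two inequalities, expand the maxima into increments $M_i-M_{i-1}$ and condition on $\mathcal F_i$. For the second, note that the increment vanishes unless $i<T$, in which case $\mathrm E[R_T\mid\mathcal F_i]=R_i\le2$. For the third, fix $a\ge0$ and condition on the first $i$ with $M_i>a$. By (18) we have $P(M>a)\le2P(M>a,\ \Gamma(U)>a)$. Now integrate over $a$.

Since $\mathrm E R_T=1$ and $V_0$ is constant, telescoping gives

$$\mathrm E\left[g(U)-R_T\varphi(U)\right]=\sum_{j=1}^J\mathrm E\left[(1-R_j)(\varphi(V_j)-\varphi(V_{j-1}))\,1_{j<T}\right]+\mathrm E\Upsilon. \tag{20}$$

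Here $\Upsilon=-\Gamma(U)$ if $T=\infty$, and $\Upsilon=(1-R_j)(\varphi(U)-\varphi(V_{j-1}))-\Gamma(U)$ if $T=j$.

Consider a step with $j<T$. Put $s=|1-R_j|\le\eta$, $u=V_j$ and $v=V_{j-1}$. If $\rho_j\ge1$, apply (11) with $p=e^{-\rho_j}$ and $R=1\pm s/\eta$, and use (10). If $\rho_j<1$, apply (13) and the inequality of arithmetic and geometric means. The two cases give

$$s|\varphi(u)-\varphi(v)|\le Cs^2t_j+\begin{cases}\eta\left(\Gamma(u)+e^{\rho_j}\Gamma(v)\right)&\text{if }\rho_j\ge1\\ \eta\rho_j\left(\Gamma(u)+2\Gamma(v)\right)&\text{if }\rho_j<1.\end{cases}$$

In either case the last term is at most $\eta(M_j-M_{j-1}+3\theta_jM_{j-1})$. By (16) and (19), the sum in (20) is at most $10\eta\,\mathrm EM+C\sum_jt_jd_j$.

Now suppose $T=j$, so that $\Gamma(V_{j-1})\le M_{j-1}=M$. First assume $e^{\rho'_j/2}\ge\max(R_j,1/\eta)$. Then (11) applies with $p=e^{-\rho'_j/2}$ and $R=R_j$. With (10) it gives

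$$\Upsilon\le e^{\rho'_j/2}M+72t_j(R_j\ln^+R_j+2).$$

Since $e^{\rho'_j/2}+1=(e^{\rho'_j}-1)/(e^{\rho'_j/2}-1)\le2\eta\theta_j$, we have

$$\Upsilon\le-M+2\eta\theta_jM_{j-1}+Ct_jh(R_j).$$

In the remaining case $r=|U-V_{j-1}|$ satisfies $r^2\le72t_j\ln\max(R_j,1/\eta)$. By (12), $|\varphi(U)-\varphi(V_{j-1})|\le\eta M+Cr^2$. With (16) this gives

$$\Upsilon\le-\Gamma(U)+\eta(1+R_j)M+Ct_jh(R_j).$$

Combining these cases with the case $T=\infty$, and using (19), we get

$$\mathrm E\Upsilon\le\left(-\tfrac12+9\eta\right)\mathrm EM+C\sum_jt_jd_j.$$

The total coefficient of $\mathrm EM$ in (20) is therefore at most $19\eta-1/2<0$. This proves (17). □

*Proof of Theorem 1.* Suppose first that $K(f,g)\le1$. Let $w$ be any finitely valued function of $S$, and describe it as in Lemma 1. Let $P$ be the law of $Q^J$. Let $P^z$ be its conditional law given that a uniformly chosen sample point $z'$ equals $z$, and write $\mathrm E^z$ for the corresponding expectation. Then

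$$\mathrm E\left[L_g(w,D)-L_f(w,S)\right]=\mathrm E_{z=\langle x,y\rangle\sim D}\left[\mathrm E\,g(w\cdot x,y)-\mathrm E^zf(w\cdot x,y)\right].$$

For almost every $z$ we have $P^z\ll P$, and Lemma 4 applies with $U=w\cdot x$ and $P'=P^z$. This defines divergences $d_j(z)$ and a stopping rule $T_z$. As in [8], convexity and the independence of the sample points $z_1,\ldots,z_m$ give

$$\mathrm E_{z\sim D}\,d_j(z)\le\frac1m\sum_{i=1}^mI(z_i;Q^j)\le\frac{I(S;Q^j)}{m}\le\frac{I(w;Q^j)}{m}.$$

By (6), the mean of $\sum_jt_jd_j(z)$ is at most $C\,\mathrm{Var}(w)/m$. By (16) the same is true of $\mathrm E\,t_{T_z}$. Lemma 2 then bounds the last term of Lemma 4. Rescaling $f$ and $g$ removes the assumption $K(f,g)\le1$, and we obtain

$$\mathrm E\left[L_g(w,D)-L_f(w,S)\right]\le C\,K(f,g)\frac{\mathrm{Var}(w)}{m}.$$

Let $w$ maximize the bracket in (9) over a fixed finite set. Since $\mathrm{Var}(w)\le\mathrm E\|w\|^2$, formula (9) holds for that set. Monotone convergence extends it to all rational vectors, and continuity extends it to $R^d$. The last statement is the bounded differences inequality, since changing one example changes the supremum by at most $b/m$. □

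## 4 Attainable Margin Distributions

This section shows that Theorem 1 is optimal for every pair of losses.

**Theorem 2.** *Let $\kappa\ge0$ and suppose $K(f,g)>C\kappa$. Then there are $\epsilon>0$ and distributions $D_m$ such that, with probability tending to one as $m\to\infty$, some $w$ satisfies the following.*

$$L_g(w,D_m)\ge L_f(w,S)+\kappa\frac{\|w\|^2}{m}+\epsilon$$

Now take $y\in\{-1,1\}$. For a unit vector $w$, let $\hat\mu_w$ and $\mu_w$ be the distributions of $\sqrt m\,y(w\cdot x)$ under $S$ and under $D$. This is the thermodynamic scaling, in which the margin $\gamma$ sits at $\sqrt k$. Call a pair $(\hat\mu,\mu)$ of distributions on $R$ *attainable* if, for each of its weak neighborhoods, there are arbitrarily large $m$ and distributions $D$ such that with probability at least $1/2$ some $(\hat\mu_w,\mu_w)$ lies in that neighborhood.

A *mixture* is a finite convex combination of two-point pairs, with the same weights on the training side and the test side. Its cost is the weighted average of the costs. Let $\Delta(\hat\mu\|\mu)$ be the least limiting cost of a sequence of mixtures converging weakly to $(\hat\mu,\mu)$.

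**Theorem 3.** *Every attainable pair satisfies $\Delta(\hat\mu\|\mu)\le C$. Every pair with $\Delta(\hat\mu\|\mu)\le c$ is attainable.*

Multiplying all margins by $a$ multiplies $\Delta$ by $a^2$. So the two conditions differ only by a constant rescaling of the margins.

Both theorems rest on a construction with orthogonal clusters, in the spirit of [10]. The first lemma says how large the clusters can be.

**Lemma 5.** *Let $0<p\le1/2$ and $0\le q\le1$ with $q\ne p$, and put $R=q/p$. There are $\lambda\ge c\ln(1/p)/h(R)$ and a function $a:\{0,1,\ldots\}\to[0,1]$ such that a Poisson variable $N$ with mean $\lambda$ satisfies $\mathrm E\,a(N)=p$ and $\mathrm E\,a(N+1)=q$.*

*Proof.* It suffices to have $\mathrm E\,a(N)\ge p$, with $R$ lying between $1$ and the ratio $\mathrm E\,a(N+1)/\mathrm E\,a(N)$. We can then scale $a$ down to mean $p$ and mix it with the constant function $p$.

If $R\le39/40$, take $\lambda=\ln(1/p)$ and let $a$ be the indicator of $0$.

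If $R\ge41/40$, then $R\ln(eR)\le Ch(R)$. Put $n=\lfloor\ln(1/p)/\ln(eR)\rfloor$. If $n\ge1$, take $\lambda=n/R$ and let $a$ be the indicator of $n$. The ratio is $R$, and $\mathrm E\,a(N)\ge(eR)^{-n}\ge p$. If $n=0$, take $\lambda=-\ln(1-p)$ and let $a$ be the indicator of the positive integers. The mean is $p$, the ratio is $1/p\ge R$, and $\lambda\ge p\ge1/(eR)\ge\ln(1/p)/(eR\ln(eR))$.

If $|R-1|<1/40$, put $b=1+4(R-1)$ and $\lambda=\ln(1/p)/(8(b-1)^2)$. The function $F(n)=b^ne^{-\lambda(b-1)}$ has $\mathrm EF(N)=1$ and $\mathrm EF(N)^2=p^{-1/8}$. Take $a=\min(1,\theta F)$. Since $s-s^2/4\le\min(1,s)\le s$, some $\theta\in[p,5p/4]$ gives $\mathrm E\,a(N)=p$. The difference $a(n+1)-a(n)$ is zero or has the sign of $b-1$. It equals $(b-1)\theta F(n)$ whenever $1.1\,\theta F(n)\le1$. Hence

$$|\mathrm E\,a(N+1)-p|\ge|b-1|\,\theta\left(1-1.1\,\theta p^{-1/8}\right)\ge\frac{|b-1|\,p}{4}=|q-p|.\qquad\square$$

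**Lemma 6.** *Let $(\hat\mu,\mu)$ be a mixture of cost $\beta$, and let $\epsilon>0$. There are distributions $D_m$ on unit vectors, and weight vectors $w$ depending on the sample, with the following properties. The values $w\cdot x$ lie in a fixed finite set. Their training and test distributions converge in probability to $\hat\mu$ and $\mu$. With probability tending to one, $\|w\|^2/m\le C\beta+\epsilon$.*

*Proof.* Consider a single two-point pair, and take $\lambda$ and $a$ from Lemma 5. If $q=p$, take $a$ to be the constant $p$ and $\lambda$ as large as we like. Let $D_m$ be uniform on the following vectors, where all the $e$'s are orthonormal.

$$x_{il}=(e_0+e_i+e_{il})/\sqrt3,\qquad1\le i\le\lceil m/\lambda\rceil,\quad1\le l\le m^2$$

Call $i$ the cluster of $x_{il}$. For each $n$, mark a fraction $a(n)$, up to rounding, of the clusters that contain exactly $n$ sample points. The empirical distribution of the cluster counts converges in probability to the Poisson distribution, and their mean converges to $\lambda$. So the fraction of marked clusters tends to $p$. The fraction of the sample lying in them tends to $\mathrm E[Na(N)]/\lambda=\mathrm E\,a(N+1)=q$.

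Give $w$ the coordinate $\sqrt3\,v$ on $e_0$, and $\sqrt3(u-v)$ on $e_i$ for each marked $i$. For each sampled $x_{il}$, give it the coordinate $\sqrt3(u'-u)$ on $e_{il}$ if $i$ is marked, and $\sqrt3(v'-v)$ if not. All other coordinates are zero. The predictions are then $u'$ or $v'$ on sampled points and $u$ or $v$ on the others. The sampled points have vanishing total probability, so both distributions converge as claimed. Finally,

$$\frac{\|w\|^2}{m}\le3\left[\frac p\lambda(u-v)^2+q(u-u')^2+(1-q)(v-v')^2\right]+o(1).$$

Since $p\,h(q/p)\le KL(q\|p)$, this is the required bound. For a mixture with weights $\pi_s$, place the components in orthogonal subspaces, and give component $s$ probability $\pi_s$ and $\lceil\pi_sm/\lambda_s\rceil$ clusters. □

*Proof of Theorem 2.* Some label and some two-point pair violate (4) with $K=C\kappa$. Apply Lemma 6 to that pair with a small enough $\epsilon$, and give every example that label. □

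*Proof of Theorem 3.* Suppose $\Delta(\hat\mu\|\mu)\le c$. Every neighborhood of the pair contains a mixture of cost at most $2c$. If $c$ is small, Lemma 6 realizes this mixture with $\|w\|^2\le m$. Label every example $+1$, divide $w$ by $\sqrt m$, and pad it to unit length with an unused coordinate.

For the other direction, note that $\Delta$ is the closed convex envelope of the cost. By the Fenchel–Moreau theorem it is the supremum of its weakly continuous affine minorants. Absorbing additive constants into $g$, this says

$$\Delta(\hat\mu\|\mu)=\sup\left\{\int g\,d\mu-\int f\,d\hat\mu\;:\;f,g\text{ bounded and continuous on }R,\ K(f,g)\le1\right\}.$$

Fix such $f$ and $g$. Apply Theorem 1 to the feature vectors $yx$ and the weight vectors $\sqrt m\,w$. With probability at least $3/4$, every unit $w$ has $\int g\,d\mu_w-\int f\,d\hat\mu_w\le C+O(m^{-1/2})$. So every attainable pair has $\int g\,d\mu-\int f\,d\hat\mu\le C$. □

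## 5 Explicit Bounds

We now solve (4) for some families of losses. In this section $\varphi$ is an arbitrary loss function. Conditions are required for each label, and labels are omitted.

The first corollary replaces the Lipschitz constant of the Rademacher bound by an average of local slopes. Its hypothesis is a logarithmic strengthening of Hajłasz's pointwise gradient condition [12].

**Corollary 1.** *Let $\varphi$ and $G\ge0$ be loss functions such that the following holds for all $u,v$ and $0<p\le1/2$.*

$$(\varphi(u)-\varphi(v))^2\ln(1/p)\le(u-v)^2\left(G(u)+G(v)/p\right) \tag{21}$$

*Then $K(\varphi+sG,\ \varphi-sG)\le C/s$ for all $s>0$. Consequently we have the following, and the same with $\varphi$ replaced by $-\varphi$.*

$$\mathrm E_S\sup_w\left[L_\varphi(w,D)-L_\varphi(w,S)-s\left(L_G(w,D)+L_G(w,S)\right)-\frac{C\|w\|^2}{sm}\right]\le0$$

*Proof.* For $\beta\ge0$, formula (21) implies

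$$\beta|\varphi(u)-\varphi(v)|\le\frac s8\left(pG(u)+G(v)\right)+\frac{2\beta^2(u-v)^2}{sp\ln(1/p)}. \tag{22}$$

In particular,

$$|\varphi(u)-\varphi(v)|\le\frac s8\left(G(u)+G(v)\right)+\frac{6(u-v)^2}{s}. \tag{23}$$

Fix a two-point pair and let $X=\int\varphi\,d\mu-\int\varphi\,d\hat\mu$. If $q\le2p$, write

$$X=(p-q)(\varphi(u)-\varphi(v))+q(\varphi(u)-\varphi(u'))+(1-q)(\varphi(v)-\varphi(v')).$$

Apply (22) to the first term, using $(p-q)^2\le4p\,KL(q\|p)$, and apply (23) to the others. If $q>2p$, write

$$X=(q-p)(\varphi(v)-\varphi(u'))+p(\varphi(u)-\varphi(u'))+(1-q)(\varphi(v)-\varphi(v')).$$

Apply (22) to the points $u',v$ with $\beta=q$ and with $q/2$ in place of $p$, and apply (23) to the other terms. Here $KL(q\|p)\ge cq\ln(q/p)$ and $\ln(1/p)\le3\ln(q/p)\ln(2/q)$. Since $(u'-v)^2\le2(u-v)^2+2(u-u')^2$, it follows that $q(u'-v)^2/\ln(2/q)\le C\cdot\mathrm{cost}$.

In both cases we get $X\le s\int G\,d\mu+s\int G\,d\hat\mu+(C/s)\,\mathrm{cost}$. □

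Next we consider relative deviation bounds, which have the following form for all $0<s<1$.

$$(1-s)L_\varphi(w,D)\le(1+s)L_\varphi(w,S)+\frac{\kappa\|w\|^2}{sm} \tag{24}$$

For a positive loss define

$$H(\varphi)=\sup_{u\ne v}\frac{(\varphi(u)-\varphi(v))(\ln\varphi(u)-\ln\varphi(v))}{(u-v)^2},$$

where the supremum also runs over labels.

**Corollary 2.** *The best $\kappa$ in (24), in the sense of Theorems 1 and 2, is of order $H(\varphi)$. That is, we have the following.*

$$c\,H(\varphi)\le\sup_{0<s<1}s\,K\big((1+s)\varphi,\ (1-s)\varphi\big)\le C\,H(\varphi)$$

*Proof.* Let $a=\varphi(u)$ and $b=\varphi(v)$ be distinct. We have

$$\frac{a-b}{\ln a-\ln b}=\int_0^1p^\theta a^{1-\theta}(b/p)^\theta\,d\theta\le\frac{a+b/p}{\ln(1/p)}.$$

So (21) holds with $G=H(\varphi)\varphi$, and Corollary 1 gives the upper bound.

For the lower bound let $a>b$, and let $s$ be so small that $\theta=8sa/(a-b)\le1$. Take $u'=u$, $v'=v$, $p=b/(a+b)$ and $q=(1-\theta)p$. The left side of (4) is at least $4spa$. By (10) the cost is at most $2p\theta^2(u-v)^2/\ln(1+a/b)$. Hence

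$$sK\ge\frac{(a-b)^2\ln(1+a/b)}{32a(u-v)^2}\ge\frac{(a-b)\ln(a/b)}{96(u-v)^2}.\qquad\square$$

For the logistic loss $\varphi(u)=\ln(1+e^{-yu})$, both $\varphi$ and $\ln\varphi$ are 1-Lipschitz. So $H(\varphi)\le1$, and (24) holds with an absolute constant.

If $0\le\varphi\le1$ and $\sqrt\varphi$ is 1-Lipschitz, then $H(\varphi+\tau)\le4+\ln(1+1/\tau)$ for every $\tau>0$. This follows from the inequality $(a-b)\ln(a/b)\le(\sqrt a-\sqrt b)^2(4+\ln(a/b))$ for $a\ge b$. Adding $\tau$ costs $2s\tau$ in (24). Thus one logarithm replaces the three of [19] for linear predictors. For the truncated squared loss, $H(\varphi+\tau)\ge\ln(1+1/\tau)$. So this logarithm, which is absent for Gaussian data [20], cannot be removed in general.

Finally we return to the setting of (1). Define the following soft count of the training points within a few multiples of $\gamma$ of being misclassified.

$$n_\gamma(w,S)=\mathrm E_{\langle x,y\rangle\sim S}\exp\left(-\left(\frac{y(w\cdot x)}{\gamma}-1\right)_+^2\right)$$

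**Corollary 3.** *With probability at least $1-\delta$ the following holds for all unit vectors $w$ and all $0<\gamma\le1$.*

$$\ell_0(w,D)\le\ell_\gamma(w,S)+C\sqrt{\frac{\ell_\gamma(w,S)\,\Lambda}{k}}+\frac{C\Lambda}{k}+\epsilon_m,\qquad\Lambda=\left\lceil\ln\left(e+\frac{n_\gamma(w,S)}{\ell_\gamma(w,S)+1/k}\right)\right\rceil$$

*Proof.* Let $\psi(u)=\min(1,(1-u)_+)^2$ and $\omega(u)=e^{-(u-1)_+^2}$. For any $\Lambda\ge1$, we claim that (21) holds for $\psi$ with $G=8\Lambda\psi+4e^{-\Lambda}\omega$. With $r=|u-v|$ we have

$$(\psi(u)-\psi(v))^2\le4\min(1,r^2)\max(\psi(u),\psi(v)).$$

This proves the claim when $\psi(u)\le\psi(v)$. Otherwise $u<1$, so $\omega(v)\ge e^{-r^2}$, and the claim follows from $\ln(1/p)\le\Lambda+r^2+e^{-\Lambda-r^2}/p$.

We also have $H(\omega)\le6$. Indeed, for $0\le\alpha\le\beta$ and $X=\beta^2-\alpha^2$,

$$(e^{-\alpha^2}-e^{-\beta^2})X\le e^{-\alpha^2}\min(X,X^2)\le e^{-\alpha^2}\max(2,16\alpha^2)(\beta-\alpha)^2.$$

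Now use the features $yx$ and the weight vector $w/\gamma$, and omit the weight vector from the notation. Corollary 2 with $s=1/2$ gives $L_\omega(D)\le3n_\gamma+C/k+\epsilon_m$. Apply Corollary 1 with $s=\sigma/(8\Lambda)$, where $\sigma\le1/2$. We have $\ell_0(D)\le L_\psi(D)$, $L_\psi(S)\le\ell_\gamma(S)$ and $e^{-\Lambda}n_\gamma\le\ell_\gamma(S)+1/k$. Therefore

$$\ell_0(D)\le\ell_\gamma(S)+C\sigma\left(\ell_\gamma(S)+\frac1k\right)+\frac{C\Lambda}{\sigma k}+\epsilon_m.$$

Take $\sigma$ to be the largest power of two not exceeding $\min(1/2,\sqrt{\Lambda/(k\ell_\gamma(S)+1)})$.

The statement is trivial for $k<1$. Rounding $\gamma$ down to a power of two can only decrease $L_\psi(S)$ and $L_\omega(S)$, and it changes $k$ by a factor of at most four. So a union bound over $O(\ln^3m)$ values of $(\gamma,\sigma,\Lambda)$ completes the proof. □

Since $n_\gamma\le1$, Corollary 3 contains the bound of [15] apart from its confidence term. If $\ell_{t\gamma}(w,S)\le t^\alpha\ell_\gamma(w,S)$ for all $t\ge1$, then $\Lambda$ is bounded in terms of $\alpha$ alone.

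## 6 Appendix: Proofs of the Information Inequalities

Both proofs use the variational formula underlying the PAC-Bayesian theorem.

$$\ln\mathrm E_Pe^F=\sup_{P'}\left[\mathrm E_{P'}F-KL(P'\|P)\right] \tag{25}$$

For a positive semidefinite matrix $B$, call $w$ *$B$-subgaussian* if $\mathrm E\,e^{\theta\cdot(w-\mathrm Ew)}\le e^{\theta^TB\theta/2}$ for all $\theta$. The covariance of such a vector is at most $B$. Write $\|v\|_A^2=v^TAv$.

We start with one step of the description. It is a form of the optimality conditions of rate-distortion theory [4]. Eldan [9] gives related decompositions with a conclusion about covariances.

**Lemma 7.** *Let $w$ be finitely valued and let $A$ be positive definite. There is a finitely valued message $Q$ such that $w$ is $A^{-1}$-subgaussian given each value of $Q$, and*

$$I(w;Q)\le\tfrac12\,\mathrm E\,\big\|\mathrm E[w\mid Q]-\mathrm Ew\big\|_A^2.$$

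*Proof.* For a distribution $\rho$ on the support of $w$, with mean $\bar\rho$ and entropy $\mathrm{Ent}(\rho)$, put

$$F(\rho)=\tfrac12\mathrm E_\rho\|w-\bar\rho\|_A^2-\mathrm{Ent}(\rho).$$

Write the law of $w$ as a finite mixture $\sum_s\pi_s\rho_s$, with positive weights, that minimizes $\sum_s\pi_sF(\rho_s)$. A minimizer exists because the convex hull of the graph of $F$ is compact. Let $Q$ be the index $s$. Comparison with the trivial mixture gives the bound on $I(w;Q)$.

Fix $s$ and $\rho\ll\rho_s$. For small $\epsilon>0$ we can split $\rho_s$ as $\epsilon\rho+(1-\epsilon)\rho'$. The derivative of the objective at $\epsilon=0$ is $\pi_s$ times

$$F(\rho)-F(\rho_s)-\nabla F(\rho_s)\cdot(\rho-\rho_s)=KL(\rho\|\rho_s)-\tfrac12\|\bar\rho-\bar\rho_s\|_A^2.$$

By minimality this is nonnegative. Formula (25) then gives

$$\ln\mathrm E_{\rho_s}e^{\theta\cdot(w-\bar\rho_s)}\le\sup_v\left[\theta\cdot v-\tfrac12\|v\|_A^2\right]=\tfrac12\theta^TA^{-1}\theta.\qquad\square$$

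*Proof of Lemma 1.* We iterate Lemma 7, demanding extra precision in directions where the conditional mean has already moved. Take $\tau_0>\max\|w\|^2$ and $\tau_j=\tau_04^{-j}$. By Hoeffding's lemma, $w$ is $\tau_0\mathrm{Id}$-subgaussian.

Set $G_{-1}=G_0=\Sigma_0=0$. For each $j\ge1$, obtain $Q_j$ by applying Lemma 7 on each atom of $\mathcal F_{j-1}$ with $A=(\mathrm{Id}+G_{j-1})/\tau_j$. Then define

$$\zeta_j=\frac{w_j-w_{j-1}}{\sqrt{\tau_j}},\qquad\Sigma_j=\mathrm E[\zeta_j\zeta_j^T\mid\mathcal F_{j-1}],\qquad G_j=2G_{j-1}+\Sigma_j.$$

Note that $G_j$ is $\mathcal F_{j-1}$-measurable. For now we continue this process forever.

By the previous step and Jensen's inequality, $\zeta_j$ is $4(\mathrm{Id}+G_{j-2})^{-1}$-subgaussian given $\mathcal F_{j-1}$. In particular $\Sigma_j\preceq4\,\mathrm{Id}$, and so $\mathrm{Id}+G_j\preceq13(\mathrm{Id}+G_{j-2})$. Hence, given $\mathcal F_{j-1}$,

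$$\zeta_j\text{ is centered and }52(\mathrm{Id}+G_j)^{-1}\text{-subgaussian, with covariance at most }G_j. \tag{26}$$

We first bound the information. Lemma 7 and $\Sigma_j\preceq4\,\mathrm{Id}$ give

$$I(w;Q_j\mid Q^{j-1})\le\tfrac12\mathrm E\,\mathrm{tr}\left((\mathrm{Id}+G_{j-1})\Sigma_j\right)\le\mathrm E\,\mathrm{tr}\,G_j.$$

We have $\tau_j\mathrm E\,\mathrm{tr}\,G_j=\sum_{i\le j}2^{i-j}\mathrm E\|w_i-w_{i-1}\|^2$. Martingale increments are orthogonal, so these quantities sum to at most $2\,\mathrm{Var}(w)$. The chain rule now gives

$$\sum_{j\ge1}\tau_jI(w;Q^j)=\tfrac43\sum_{j\ge1}\tau_jI(w;Q_j\mid Q^{j-1})\le\tfrac83\mathrm{Var}(w). \tag{27}$$

Next fix $\|x\|\le1$ and put $X_j=\zeta_j\cdot x$. Let $\|\cdot\|_p$ denote the $L^p$ norm conditional on $\mathcal F_{j-1}$. For each integer $n$, let $x_n$ be the projection of $x$ on the eigenspaces of $G_j$ with eigenvalues in $[2^n,2^{n+1})$. By (26), the component of $x$ in the kernel of $G_j$ contributes nothing to $X_j$.

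For $n\ge0$, subgaussianity gives $\|\zeta_j\cdot x_n\|_4\le C2^{-n/2}\|x_n\|$. For $n<0$, the two parts of (26) give

$$\|\zeta_j\cdot x_n\|_4\le\|\zeta_j\cdot x_n\|_2^{1/4}\,\|\zeta_j\cdot x_n\|_6^{3/4}\le C2^{n/8}\|x_n\|.$$

The triangle and Cauchy–Schwarz inequalities yield $\|X_j\|_4^2\le C\sum_n2^{-|n|/8}\|x_n\|^2$.

Let $\Phi(t)=t^{1/8}/(1+t^{1/8})$, and note that $\Phi(2t)-\Phi(t)\ge c\min(t,1/t)^{1/8}$. The functions $t^{1/8}$ and $t/(1+t)$ preserve the order on positive semidefinite matrices [6, Chapter V], and hence so does $\Phi$. Since $G_{j+1}\succeq2G_j$, we get

$$\|X_j\|_4^2\le C\,x^T\left(\Phi(2G_j)-\Phi(G_j)\right)x\le C\,x^T\left(\Phi(G_{j+1})-\Phi(G_j)\right)x.$$

This telescopes, so $\sum_j\|X_j\|_4^2\le C$ on every path. For a small absolute constant $c_1$, formula (26) gives

$$\mathrm E\left[e^{c_1X_j^2}-1\;\middle|\;\mathcal F_{j-1}\right]\le c_1\|X_j\|_4^2\,\big\|e^{c_1X_j^2}\big\|_2\le2c_1\|X_j\|_4^2.$$

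Decreasing $c_1$ if necessary, these conditional expectations sum to at most $1$ on every path.

Since $\mathrm E\|w-w_j\|^2\le d\tau_j$, we have $w_j\to w$ almost surely. So $(w-w_i)\cdot x/\sqrt{\tau_i}=\sum_{l>i}2^{i-l}X_l$, which is a convex combination. By convexity,

$$\sum_{i\ge j}\left(e^{c_1((w-w_i)\cdot x)^2/\tau_i}-1\right)\le\sum_{l>j}\left(e^{c_1X_l^2}-1\right).$$

This gives (7) with $t_j=\tau_j/c_1$.

Finally, choose $J$ so large that $\tau_J$ times the entropy of $w$ is at most $\mathrm{Var}(w)$. Replace $Q_J$ by $w$ and stop. This only removes terms from (7), and (6) follows from (27). □

For Lemma 2 we adapt the converse for the Gaussian broadcast channel [5]. Examples with different noise levels play the role of different receivers.

Let $\xi$ be a standard Gaussian vector independent of everything else. For side information $\mathcal G$ define

$$\Psi(t,\mathcal G)=t\,I(w;\,w+\sqrt t\,\xi\mid\mathcal G).$$

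Guo, Shamai and Verdú [11] prove that this mutual information equals $\frac12\int_0^{1/t}\mathrm{mmse}(s)\,ds$. Here $\mathrm{mmse}(s)=\mathrm E\|w-\mathrm E[w\mid\mathcal G,\sqrt s\,w+\xi]\|^2$, which is nonincreasing in $s$. It follows that $\Psi$ is nondecreasing in $t$ and that $0\le\Psi\le\mathrm{Var}(w)/2$. If $\mathcal G'$ determines $\mathcal G$, the chain rule gives

$$\Psi(t,\mathcal G)-\Psi(t,\mathcal G')=t\,I(\mathcal G';\,w+\sqrt t\,\xi\mid\mathcal G)\ge0. \tag{28}$$

*Proof of Lemma 2.* We reveal the sample gradually. Let $\chi_1,\ldots,\chi_m$ be independent fair coins. Let $S_j$ be the sequence whose $i$th entry is $z_i$ if $\chi_i=1$ and $T_{z_i}\le j$, and is blank otherwise. Then $\mathcal G_j=(Q^j,S_j)$ determines $\mathcal G_{j-1}$.

Put $\tilde w_j=w+\sqrt{t_j}\,\xi$ and $I_j=I(S_j;\tilde w_j\mid Q^j,S_{j-1})$. By (28) and monotonicity in $t$,

$$t_jI_j=\Psi\big(t_j,(Q^j,S_{j-1})\big)-\Psi(t_j,\mathcal G_j)\le\Psi(t_{j-1},\mathcal G_{j-1})-\Psi(t_j,\mathcal G_j).$$

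Summing over $j$ gives

$$\sum_jt_jI_j\le\tfrac12\mathrm{Var}(w). \tag{29}$$

Fix $j$. For each value of $Q^j$, let $\nu$ be the conditional law that $S_j$ would have, given $S_{j-1}$, if the sample and the coins were drawn independently of $Q^j$. Under $\nu$ the blank entries evolve independently. Each one either stays blank or becomes an example $z$ with $T_z=j$, the latter with probability

$$\frac{\frac12D(dz)}{1-\frac12D\{z:T_z<j\}}\le D(dz). \tag{30}$$

The purpose of the coins is to keep this denominator at least $1/2$. We also have

$$\begin{aligned}\mathrm E\,KL\big(\mathrm{law}(S_j\mid Q^j,S_{j-1},\tilde w_j)\,\big\|\,\nu\big)&=I_j+\mathrm E\,KL\big(\mathrm{law}(S_j\mid Q^j,S_{j-1})\,\big\|\,\nu\big)\\&\le I_j+I(S,\chi;Q^j)\\&\le I_j+I(w;Q^j).\end{aligned} \tag{31}$$

The first inequality follows from the chain rule and data processing, because for fixed $Q^j$ the pair $(S_{j-1},S_j)$ is a function of $(S,\chi)$.

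Define $F$ to be zero on blanks, and for $z=\langle x,y\rangle$ put

$$F(z)=1_{T_z=j}\,\frac{((\tilde w_j-w_j)\cdot x)^2}{8t_j}.$$

We have $F(z)\le((w-w_j)\cdot x)^2/(4t_j)+(\xi\cdot x)^2/4$. So for fixed $z$, formula (7) gives $\mathrm E[e^{F(z)}\mid\mathcal F_j]\le2^{1/4}2^{1/2}\le2$.

Condition on $(Q^j,S_{j-1},\tilde w_j)$, and apply (25) to the sum of $F$ over the entries of $S_j$, with $\nu$ as the prior. Entries revealed earlier contribute zero. Using (30) and (31) we obtain

$$\begin{aligned}\mathrm E\sum_{i=1}^m\chi_iF(z_i)&\le I_j+I(w;Q^j)+m\,\mathrm E\int(e^F-1)\,dD\\&\le I_j+I(w;Q^j)+m\,\mathrm P(T_z=j),\end{aligned}$$

where $z$ is an independent draw from $D$. The coins and $\xi$ are independent of the sample and the messages. So the left side is at least

$$\frac{m}{16t_j}\,\mathrm E\left[((w-w_j)\cdot x')^2\,1_{T_{z'}=j}\right].$$

Multiply by $16t_j/m$ and sum over $j$. Formula (8) follows from (6) and (29). □
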